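# METRIC LABELING ON DECOMPOSABLE METRICS IN SUBEXPONENTIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metric labeling problem, the $n$ vertices of a weighted graph are to be mapped into a metric space of $k$ labels, at minimum total assignment and separation cost. The best ratio known in polynomial time is logarithmic. We show that subexponential time gives an exponentially better ratio when the label metric is decomposable, as planar metrics, doubling metrics and subsets of fixed-dimensional normed spaces are. For every $\sigma$-decomposable label metric and every constant $\delta>0$, a randomized algorithm achieves ratio $O(\sigma\delta^{-1}\log\log n)$ in time $2^{O(N^\delta)}$, where $N$ is the input size.

On doubling metrics the tradeoff between time and ratio is optimal up to the factor $\log\log n$, unless NP ⊆ SUBEXP. Under this assumption, for every $0<\gamma<1$, the time needed to approximate the optimum on doubling metrics within $(\log N)^\gamma$ is $\exp\exp((\log N)^{1-\gamma+o(1)})$, so this approximation problem is neither in P nor NP-hard. We also prove a weaker lower bound for labels in $\mathbb R^3$, and show that our relaxation must lose a factor $\Omega(\sigma)$.

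**Key words.** metric labeling, subexponential algorithms, Sherali–Adams hierarchy, metric decomposition, hardness of approximation

**AMS subject classifications.** 68Q17, 68W25, 90C27

## 1. Introduction

Kleinberg and Tardos [22] introduced metric labeling as a model for classification with pairwise relations. An instance consists of an $n$-vertex graph $G=(V,E)$ with nonnegative edge weights $w$, a metric space $(L,d)$ of $k$ labels, and assignment costs $c(v,a)\in[0,\infty]$. We seek a map $f:V\to L$ minimizing

$$Q(f)=\sum_{v\in V}c(v,f(v))+\sum_{(u,v)\in E}w(u,v)\,d(f(u),f(v)).$$

In the *restricted* problem all assignment costs are $0$ or $\infty$, so each vertex has a list of permitted labels. We write $N$ for the length of the input.

The algorithm of [22], combined with the tree embedding of [13], has ratio $O(\log k)$. Archer et al. [1] obtained ratio $O(\log n)$ by rounding the linear program of Chekuri et al. [9]. Chuzhoy and Naor [11] proved that every constant ratio is NP-hard to achieve, and that ratio $(\log N)^{1/2-\varepsilon}$ is impossible unless NP has quasi-polynomial time algorithms. Karloff et al. [20] showed that the linear program has integrality gap $\Omega(\log k)$. Manokaran et al. [26] turned this gap into hardness for fixed $k$ under the Unique Games Conjecture, of which a proof has recently been announced [27]. For the related 0-extension problem, see Chen and Zhu [10].

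The reduction of [11] pays for its gap in size: gap $g$ requires an instance of size $M^{O(g^2)}$, where $M$ is the size of the formula. This is why its two conclusions rest on different assumptions. It also leaves open how hard the problem really is. If the growth in size is inherent, then algorithms that are far from exponential should beat the logarithmic ratio by a wide margin. We show that they do, on a class of metrics that includes those commonly used in computer vision.

For $\sigma\ge1$, call $(L,d)$ *$\sigma$-decomposable* if for every $\Delta>0$ there is a random partition of $L$ into parts of diameter at most $\Delta$ that separates each pair $a,b$ with probability at most $\sigma d(a,b)/\Delta$. One can take $\sigma=O(1)$ for planar and minor-free graph metrics [21], for metrics of bounded doubling dimension [16], for subsets of normed spaces of fixed dimension, and for truncations of all these. Euclidean metrics of any dimension have $\sigma=O(\sqrt{\log k})$, by [7] and dimension reduction. Decomposability gives an $O(\sigma)$-approximation for 0-extension [1, 25]. For metric labeling, the known rounding pays $\sigma$ at every distance scale.

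*Our Results.* Our main result is an algorithm (Theorem 3.5). For every $\sigma$-decomposable label metric, every graph and every integer $m\ge2$, it achieves expected ratio

$$O\Big(\sigma\Big\lceil\frac{\log n}{\log m}\Big\rceil\log\log n\Big)\qquad\text{in time}\qquad N^{O(m\log^2 n)}.$$

It also estimates the optimum deterministically within the same ratio. For constant $\delta>0$, this gives ratio $O(\sigma\delta^{-1}\log\log n)$ in time $2^{O(N^\delta)}$. We know of no earlier sublogarithmic ratio in such time, even for labels in the plane.

We complement the algorithm with a lower bound (Theorem 4.5). Let $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$. Unless NP ⊆ SUBEXP, time $2^{O(N^\delta)}$ cannot give a ratio better than $\Omega(1/\delta)$ on doubling metrics, or better than $\Omega(1/\sqrt\delta)$ for labels in Euclidean $\mathbb R^3$. The same reduction rules out ratio $(\log N)^{1-\varepsilon}$ in polynomial time on doubling metrics, unless NP has quasi-polynomial time algorithms.

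The two bounds together determine the complexity of polylogarithmic approximation on doubling metrics, assuming NP ⊄ SUBEXP (Corollary 4.6). Under the same assumption, no ratio $\omega(\log\log N)$ is NP-hard on $O(1)$-decomposable metrics. For these metrics, therefore, a superpolynomial reduction like that of [11] cannot be avoided.

Our results have two limitations. We do not know whether the factor $\log\log n$ is necessary. Also, the algorithm gives no improvement on general metrics, where $\sigma$ can be of order $\log k$. Theorem 5.1 shows that a loss of $\Omega(\sigma)$ is inherent in the relaxation we use.

*Related work.* Arora, Barak and Steurer [2] gave a subexponential algorithm for unique games. Tradeoffs between time and ratio are known for several other problems [6], including the group Steiner problem [12]. Our algorithm uses conditioning in a hierarchy of relaxations, as in [4, 18], the correlated sampling of [22], and partitions whose scale is the distance to a subset, as in [25]. The new step is to alternate between partitioning the graph and partitioning the labels, so that all but a few distance scales are handled without loss. Our reduction is a multi-prover protocol in the style of [11]. Its label metric is a variant of the spaces of Laakso [24]. Recursive graphs of this type were used to prove hardness of sparsest cut in [17].

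*Organization.* Section 2 collects the tools. Section 3 presents the algorithm and Section 4 the lower bound. Section 5 concerns the dependence on $\sigma$.

## 2. Preliminaries

We assume $n\ge4$. The *Sherali–Adams relaxation with $D$ rounds* [29] has a probability distribution $\mu_S$ on the labelings of $S$, for every $S\subseteq V$ with $|S|\le D$. For $S'\subseteq S$, the marginal of $\mu_S$ on $S'$ must equal $\mu_{S'}$. Hence $\mathbb E_\mu$ is well defined for any function of at most $D$ values of $f$. Put

$$\ell(u,v)=\mathbb E_\mu\, d(f(u),f(v)).$$

The objective is $\sum_v\mathbb E_\mu c(v,f(v))+\sum_{(u,v)\in E}w(u,v)\ell(u,v)$. This linear program can be solved in time $N^{O(D)}$, and its value is at most the optimum. For $D\ge3$, the function $\ell$ is a pseudometric on $V$.

We use two standard sampling procedures, both running in expected polynomial time.

**Lemma 2.1** (correlated sampling [22]). *For every finite set $Z$ there is a random map $X$ from distributions on $Z$ to $Z$ such that $X(p)$ has law $p$, and $\Pr[X(p)\ne X(q)]\le\|p-q\|_1$ for all $p,q$.*

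**Lemma 2.2** ([5, 13]). *There is $T=O(\log n)$ with the following property. For every pseudometric $\ell$ on at most $n$ points and every $\Delta>0$, one can sample a partition into parts of diameter at most $\Delta$ that separates each pair $u,v$ with probability at most $T\ell(u,v)/\Delta$.*

We fix such a $T\ge2$ that is a power of two. The next observation, due to Krauthgamer and Roughgarden [23], shows that the algorithm need not be given a decomposition of the labels.

**Lemma 2.3.** *If $(L,d)$ is $\sigma$-decomposable, one can efficiently sample a partition of $L$ into parts of diameter at most $\Delta$ that separates each pair $a,b$ with probability at most $4\sigma d(a,b)/\Delta$.*

*Proof.* By linear programming, find distributions $p_a$, each supported on the ball of radius $\Delta/2$ around $a$, that minimize $\max_{a\neq b}\|p_a-p_b\|_1/d(a,b)$. The minimum is at most $4\sigma/\Delta$: take a random partition with diameter bound $\Delta/2$, and let $p_a$ be the law of a representative of the part containing $a$. Now group the labels according to $X(p_a)$. □

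**Lemma 2.4.** *Given a nonempty $U\subseteq V$ and an integer $m\ge2$, one can find a nonempty $Y\subseteq U$ with $|Y|\le m(1+\ln n)$ such that, writing $s(v)=\min_{z\in Y}\ell(v,z)$,*

$$|\{u\in U:\ell(u,v)<s(v)\}|<|U|/m\qquad\text{for all }v\in U.$$

*Proof.* Let $A_v$ consist of the $\lceil|U|/m\rceil$ points of $U$ nearest to $v$. In any subfamily of these sets, some point lies in at least a $1/m$ fraction of the members. So the greedy algorithm finds a set $Y$ of the stated size that meets every $A_v$. If $z\in Y\cap A_v$, then every $u$ with $\ell(u,v)<s(v)$ lies in $A_v\setminus\{z\}$. □

The lower bound starts from Max 3SAT(5), in which every clause has three distinct variables and every variable occurs in five clauses. In the *clause–variable game*, the verifier picks a random clause $C$ and a random variable $x$ of $C$. One prover receives $C$ and returns a satisfying assignment to it. The other receives $x$ and returns a value for it. The verifier accepts if they agree on $x$. We use the PCP theorem in the following form [14]; see also [11, Theorems 2.1 and 2.2].

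**Theorem 2.5.** *For some constant $\eta>0$, it is NP-hard to distinguish satisfiable Max 3SAT(5) formulas (Yes-instances) from formulas for which every strategy in the clause–variable game is rejected with probability at least $\eta$ (No-instances).*

## 3. The Subexponential Algorithm

We begin with the idea. Suppose that we sample the labels of a small set $Y$ from the relaxation. A vertex at $\ell$-distance $s$ from $Y$ then has its label determined up to expected error $s$, and this costs nothing. By Lemma 2.4, cutting the graph into pieces of diameter less than $s$ would reduce its size by a factor of $m$. However, such a cut separates $u$ from $v$ with probability about $T\ell(u,v)/s$, and a separated pair may end up at distance $s$. This loses a factor of $T$.

We therefore first reduce the error from $s$ to $s/T$ by partitioning the labels. That takes $O(\log T)$ scales, each costing $O(\sigma)$. Afterwards the graph can be cut at constant cost.

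Two difficulties remain. The error is small only in expectation, and the losses of successive stages must add rather than multiply. We handle both by describing each label through a sequence of answers to questions, and comparing these sequences under the original solution $\mu$.

Fix $m\ge2$ and set

$$H=\lceil\log n/\log m\rceil,\qquad W=2\log_2T,\qquad D=2+2H\lceil m(1+\ln n)\rceil .$$

Let $\mu$ be a solution of the relaxation with $D$ rounds.

### 3.1. The Plan

The algorithm first draws a random *plan*, which has two independent parts.

The *graph part* is a recursive subdivision of $V$. The only *region* of stage 1 is $V$. A region $U$ of stage $i$ is processed as follows, using fresh randomness.

- Apply Lemma 2.4 to obtain the *net* $Y(U)$ and the function $s$. Let $z(v)$ be a net point nearest to $v$.
- Each vertex with $s(v)=0$ forms a singleton *terminal cell*.
- Choose $\zeta$ uniformly in $[1,2)$. Round every positive $s(v)$ down to a number $\bar s(v)$ of the form $\zeta2^j$, $j\in\mathbb Z$. Partition each set of vertices with a common value $\bar s$ by Lemma 2.2, with diameter bound $T\bar s$. The parts are the *nonterminal cells*.
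- For each nonterminal cell $K$, choose any $v_0\in K$ and call $z_K=z(v_0)$ the *anchor* of $K$. Partition $K$ by Lemma 2.2 with diameter bound $\bar s/2$. The parts are regions of stage $i+1$.

Since $s(v_0)<2\bar s$ and $T\geq2$, every vertex $v$ of a nonterminal cell $K$ satisfies

$$\ell(v,z_K)\le 2T\bar s. \tag{3.1}$$

By Lemma 2.4, each region obtained from $U$ has fewer than $|U|/m$ vertices. Hence there are at most $H$ stages. Let $S_v$ consist of $v$ together with the nets of all regions containing $v$. Then $|S_v|\le D/2$.

The *label part* consists of the following independent objects, for every stage $i$ and integer $\lambda$. Only those that are used need to be drawn.

- A threshold $\theta_{i,\lambda}$, uniform in $[2^{\lambda-3},2^{\lambda-2}]$.
- For each $t=1,\dots,W$, a partition $\Pi_{i,t,\lambda}$ of $L$ from Lemma 2.3, with diameter bound $2^{\lambda-1}$.

### 3.2. Transcripts and Rounding

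Fix a plan. For a vertex $v$ and a labeling $f$ of $S_v$, we define a sequence $\tau_v(f)$, called a *transcript*. Its entries are *tags*, which depend only on $v$ and the plan, and *answers*, which depend on $f$. While writing it we maintain an integer *scale* $\lambda$, initially $\lceil\log_2\operatorname{diam}L\rceil$. In stage $i$, with $U$ the region containing $v$, we write the following entries.

1. The restriction of $f$ to $Y(U)$, as a single answer.
2. The cell $K$ containing $v$, as a tag. If $K$ is terminal, write the answer $f(v)$ and stop.
3. While $2^\lambda>\bar s(v)$, answer whether $d(f(v),f(z_K))\le\theta_{i,\lambda}$. After "yes", decrease $\lambda$ by one. After "no", leave the loop.
4. For $t=1,\dots,W$, answer which part of $\Pi_{i,t,\lambda}$ contains $f(v)$, and decrease $\lambda$ by one.
5. The region of stage $i+1$ containing $v$, as a tag.

A proper prefix $h$ of a transcript determines the current scale $\lambda(h)$. It also determines whether the next entry is a tag or an answer, and which question is asked. None of this depends on which vertex produced $h$.

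**Proposition 3.1.** *For every plan, the following hold.*

*(a) Each proper prefix $h$ determines a set of labels of diameter at most $2^{\lambda(h)}$ that contains $f(v)$ whenever $h$ is a prefix of $\tau_v(f)$.*

*(b) A transcript contains at most three answers at each scale.*

*(c) Let $\Lambda$ be the value of $2^\lambda$ in step 5 of some stage of $\tau_v(f)$. Then $\mathbb E_\mu\Lambda\le17\bar s(v)/T$, where $\bar s(v)$ refers to that stage.*

*Proof.* (a) The label $f(z_K)$ is recorded in step 1. So "yes" in step 3 confines $f(v)$ to a known ball of radius $2^{\lambda-2}$. An answer in step 4 confines it to a known set of diameter at most $2^{\lambda-1}$. The scale changes in no other way.

(b) Every stage but the last ends by lowering the scale. At one scale we can therefore have at most one answer from step 1, one "no", and one answer that lowers the scale or ends the transcript.

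(c) At the end of step 3, either $2^\lambda\le\bar s(v)$ or $d(f(v),f(z_K))>2^{\lambda-3}$. Step 4 divides $2^\lambda$ by $T^2$. Thus $\Lambda\le\big(\bar s(v)+8d(f(v),f(z_K))\big)/T^2$, and (3.1) gives the bound. □

We can now describe the rounding. Let $P_v(h)$ be the probability, for $f\sim\mu_{S_v}$, that $h$ is a prefix of $\tau_v(f)$. For each prefix $h$, take an independent copy $X_h$ of the map in Lemma 2.1, shared by all vertices.

Each vertex $v$ builds a transcript $\hat\tau_v$, starting from the empty sequence. Having reached $h$, it appends the entry obtained by applying $X_h$ to the distribution $a\mapsto P_v(ha)/P_v(h)$. The output label $F(v)$ is the last entry of $\hat\tau_v$.

For every plan, $\hat\tau_v$ has the same law as $\tau_v(f)$ with $f\sim\mu_{S_v}$. In particular, $F(v)$ has law $\mu_{\{v\}}$, so the expected assignment cost equals that of $\mu$.

### 3.3. The Separation Cost

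Fix distinct vertices $u,v$ and write $\ell=\ell(u,v)$. Their transcripts are different, since terminal cells are singletons. We say that they *split* at the first entry where $\hat\tau_u$ and $\hat\tau_v$ differ. This entry is either a tag in both transcripts or an answer in both.

**Lemma 3.2.** *Splits at tags contribute at most $43H\ell$ to $\mathbb E\,d(F(u),F(v))$.*

*Proof.* Such a split can occur only at the first tag on which $u$ and $v$ differ, and the plan determines this tag. Fix a stage, and condition on $u$ and $v$ lying in a common region $U$ of that stage. We may assume $s(u)\le s(v)$.

Suppose first that they lie in different cells. Let $z=z(u)$, and let $y_u$ and $y_v$ be the labels recorded for $z$ in step 1 of this stage in $\hat\tau_u$ and $\hat\tau_v$. If the split occurs at the cell tag, then $y_u=y_v$, and so

$$d(F(u),F(v))\le d(F(u),y_u)+d(F(v),y_v).$$

For every fixed plan, the right-hand side is nonnegative and has expectation $\ell(u,z)+\ell(v,z)\le2s(u)+\ell$. If $s(u)=0$, the contribution is thus at most $\ell$.

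If $s(u)>0$, then $\bar s(u)\ne\bar s(v)$ with probability at most $2(s(v)-s(u))/s(u)\le2\ell/s(u)$. Given a common value $\bar s$, the two vertices fall in different cells with probability at most $\ell/\bar s\le2\ell/s(u)$. The contribution is at most

$$\min\{1,4\ell/s(u)\}\,(2s(u)+\ell)\le9\ell .$$

Now suppose that $u$ and $v$ share a cell. They fall in different regions of the next stage with probability at most $2T\ell/\bar s$. If they split at that tag, Proposition 3.1(a) bounds $d(F(u),F(v))$ by the value $\Lambda$ of this stage in $\hat\tau_u$. For every fixed plan, $\mathbb E\Lambda\le17\bar s/T$. The contribution is at most $34\ell$.

Summing over the stages proves the lemma. □

For splits at answers, we compare the sampled transcripts with the transcripts of a single labeling. Given a plan and $f\sim\mu_{S_u\cup S_v}$, let $g$ be the longest common prefix of $\tau_u(f)$ and $\tau_v(f)$. Define $R=2^{\lambda(g)}$ if $g$ is followed by an answer, and $R=0$ if it is followed by a tag.

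**Lemma 3.3.** *For every plan, splits at answers contribute at most $24\,\mathbb E_\mu R$ to $\mathbb E\,d(F(u),F(v))$.*

*Proof.* Let $\mathcal H$ be the set of prefixes $h$ that are followed by an answer and satisfy $P_u(h),P_v(h)>0$. Fix $h\in\mathcal H$, and put $p(a)=P_u(ha)$ and $q(a)=P_v(ha)$. Assume by symmetry that $\|p\|_1\le\|q\|_1$.

Both vertices reach $h$ with probability at most $\|p\|_1$, and this event is independent of $X_h$. The probability that they split immediately after $h$ is therefore at most

$$\|p\|_1\left\|\frac p{\|p\|_1}-\frac q{\|q\|_1}\right\|_1\le\|p-q\|_1+\big(\|q\|_1-\|p\|_1\big)\le2\|p-q\|_1 .$$

By Proposition 3.1(a), such a split costs at most $2^{\lambda(h)}$. Moreover, $|p(a)-q(a)|$ is at most the probability that $ha$ is a prefix of exactly one of $\tau_u(f)$ and $\tau_v(f)$. The total contribution is thus at most

$$2\,\mathbb E_\mu\sum_{h\in\mathcal H}\sum_a2^{\lambda(h)}\,\mathbf 1\big[ha\text{ is a prefix of exactly one of }\tau_u(f),\tau_v(f)\big]. \tag{3.2}$$

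Fix $f$. In every nonzero term, $h$ equals or extends $g$. If $g$ is followed by a tag, then $h\ne g$, so $h$ contains a tag on which $u$ and $v$ differ. This is impossible for $h\in\mathcal H$, and the sum vanishes.

Otherwise, the nonzero terms correspond to answers written after $g$ in one of the two transcripts. By Proposition 3.1(b), they sum to at most $2\cdot3\sum_{\lambda\le\lambda(g)}2^\lambda=12R$. □

**Lemma 3.4.** *Averaged over the plan, $\mathbb E\,R\le8H(1+\sigma W)\,\ell$.*

*Proof.* Fix the graph part of the plan. This fixes $S_u\cup S_v$, so we may also fix $f$ and average over the label part. Put $\rho=d(f(u),f(v))$.

The first difference between $\tau_u(f)$ and $\tau_v(f)$ cannot be an answer in step 1, since both record the same restriction of $f$. It cannot be the final answer either, since that follows a singleton cell.

Consider step 3 of a stage $i$ in which $u$ and $v$ share a cell $K$. Let $r_u=d(f(u),f(z_K))$ and $r_v=d(f(v),f(z_K))$. A first difference at scale $\lambda$ requires $\theta_{i,\lambda}$ to lie between $r_u$ and $r_v$. This threshold has density $8/2^\lambda$ on its interval, and the intervals for different $\lambda$ have disjoint interiors. Summing over $\lambda$, the contribution to $\mathbb E R$ is at most $8|r_u-r_v|\le8\rho$.

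Consider next the $t$th question of step 4 in stage $i$. Whether the transcripts agree up to this question, and its scale $\lambda$, are independent of the family $(\Pi_{i,t,\lambda})_{\lambda}$. By Lemma 2.3, the contribution is at most $2^\lambda\cdot4\sigma\rho/2^{\lambda-1}=8\sigma\rho$.

Finally, sum over $i$ and $t$ and use $\mathbb E_\mu\rho=\ell$. □

### 3.4. The Approximation Factor

The three lemmas give

$$\mathbb E\,d(F(u),F(v))\le H\,(235+192\,\sigma W)\,\ell(u,v),$$

and $W=O(\log\log n)$.

Each vertex has at most $k^{|S_v|}$ transcripts. Their length is polynomial in the size of the linear program, because the positive values of $\ell$ in a basic solution have polynomial bit length. So the rounding, like the linear program, takes time $N^{O(D)}$, where $D=O(m\log^2n)$. This proves the main theorem.

**Theorem 3.5.** *Let $m\ge2$ be an integer. For metric labeling with a $\sigma$-decomposable label metric, there is a randomized algorithm with expected running time $N^{O(m\log^2n)}$ and expected approximation ratio*

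$$O\big(\sigma\lceil\log n/\log m\rceil\log\log n\big).$$

*The value of the relaxation estimates the optimum within this ratio, and is computed deterministically in the same time. In particular, taking $m=\lceil n^{\delta/2}\rceil$ for a constant $0<\delta<1$ gives ratio $O(\sigma\delta^{-1}\log\log n)$ in time $2^{O(N^\delta)}$.*

## 4. The Hardness Result

Let $\phi$ be a Max 3SAT(5) formula with $M$ clauses, and let $J\ge4$ be an integer. We construct restricted instances of size $M^{O(J)}$, with gap $\Omega(J)$ on a doubling metric and gap $\Omega(\sqrt J)$ in $\mathbb R^3$.

### 4.1. A Protocol with Provers on a Path

As in [11], a prover receives in each coordinate a clause, a variable, or both; here it may also receive nothing. Our provers are arranged on a path, and each coordinate is tested at its own distance along the path.

Let $B=35$ and $u_j=B^{J-j}$ for $1\le j\le J$. For integers $0\le x\le B^J$, define the periodic tent functions

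$$h_j(x)=\max\{0,\;u_j-|(x\bmod Bu_j)-17u_j|\},$$

$$g_j(x)=\max\{0,\;u_j-|(x\bmod Bu_j)-18u_j|\}.$$

Both are 1-Lipschitz.

**Proposition 4.1.** *If $i<j$ and both $h_i(x)$ and $h_j(x)$ are positive, then $h_i(x)\ge16h_j(x)$. The same holds for the functions $g_j$.*

*Proof.* If $h_j(x)>0$, then $x$ is at distance at least $16u_j$ from every multiple of $Bu_j$. The value $h_i(x)$ is the distance from $x$ to the nearer end of its tent, and that end is a multiple of $u_i$, hence of $Bu_j$. So $h_i(x)\ge16u_j\ge16h_j(x)$. The proof for $g_j$ is identical. □

There is one prover for each $x\in\{0,\dots,B^J\}$. The verifier's random string $r$ consists of $J$ independent questions $(C_j,y_j)$ from the clause–variable game. Coordinate $j$ of the query $q_x(r)$ sent to prover $x$ contains $C_j$ if $h_j(x)>0$, and contains $y_j$ if $g_j(x)>0$.

An answer is a pair $(a,b)\in\{0,\dots,7\}^J\times\{0,1\}^J$. It is *admissible* if the following hold for every $j$.

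- If the query contains $C_j$, then $a_j$ encodes a satisfying assignment to $C_j$.
- If the query contains both $C_j$ and $y_j$, then this assignment gives $y_j$ the value $b_j$.

### 4.2. The Graph and the Label Set

We use two label sets, neither of which depends on $\phi$. In both, $(x,a,b)$ ranges over all provers and all answers. The first is the set $L_\infty$ of points

$$p(x,a,b)=\big(x,\ (a_jh_j(x))_{j\le J},\ (b_jg_j(x))_{j\le J}\big),$$

with the $\ell_\infty$ distance. The second is the set $L_3\subseteq\mathbb R^3$ of points

$$p(x,a,b)=\Big(x,\ \kappa\sum_ja_jh_j(x),\ \kappa\sum_jb_jg_j(x)\Big),\qquad\kappa=1/\lceil\sqrt J\,\rceil,$$

with the Euclidean distance. When discussing $L_\infty$ we set $\kappa=1$. Each set has $2^{O(J)}$ points.

The graph has a vertex $(x,q)$ for every prover $x$ and every query $q$ it can receive. The list of this vertex consists of the points $p(x,a,b)$ with $(a,b)$ admissible for $q$. For every $r$ and every $x<B^J$, an edge joins $(x,q_x(r))$ to $(x+1,q_{x+1}(r))$. The edges have equal weights summing to one. For $L_3$, the irrational distances may be replaced by rational approximations that form a metric and change the gap by only a constant factor.

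**Lemma 4.2.** *The doubling constant of $L_\infty$ is bounded independently of $J$.*

*Proof.* Consider a ball of radius $\rho$. Split the range of its first coordinate into at most 57 intervals of length at most $\rho/28$. Fix one interval $I$ and an integer $x^*\in I$. We examine the coordinate $a_jh_j$ on the points of the ball that lie over $I$.

If $h_j(x^*)\le\rho/28$, this coordinate lies in $[0,\rho/2]$. If $h_j(x^*)>3\rho$, then all these points have the same $a_j$, since otherwise two of them would differ by more than $2\rho$. By Proposition 4.1, at most two indices $j$ fall in neither case.

The same applies to the coordinates $b_jg_j$. Fix $a_j$ and $b_j$ at the exceptional indices, which can be done in at most $256$ ways. A coordinate with a fixed multiplier varies by at most $7\rho/28$ over $I$. So each resulting class has diameter at most $\rho/2$. □

### 4.3. Hardness of Approximation Proof

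#### 4.3.1. Yes-Instances

Let every prover answer according to one satisfying assignment. For fixed $r$, all provers then use points $p(x,a,b)$ with the same $(a,b)$, because a coordinate that a prover does not receive is multiplied by zero. In $L_\infty$ every edge has length at most 7.

For $L_3$, let $x$ be uniform in $\{0,\dots,B^J-1\}$. Its base-$B$ digits are independent. The increment $h_j(x+1)-h_j(x)$ equals $1$ if the $j$th most significant digit is 16, equals $-1$ if it is 17, and equals $0$ otherwise. The increments of $g_j$ behave likewise with the digits 17 and 18. Increments for different $j$ are thus independent, with mean zero and variance $2/35$. The mean squared length of an edge is at most

$$1+\kappa^2J\,(49+1)\cdot\tfrac2{35}\le4 .$$

So in both constructions the optimum is at most 7.

#### 4.3.2. No-Instances

Fix a feasible labeling, and choose for each vertex an admissible answer that yields its label. Consider the edge given by $(r,x)$, and let $(a,b)$ and $(a',b')$ be the answers at $x$ and $x+1$. Call the edge *$j$-bad* if

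$$a_j\ne a'_j\ \text{ and }\ h_j(x)\ge u_j/3,\qquad\text{or}\qquad b_j\ne b'_j\ \text{ and }\ g_j(x)\ge u_j/3 .$$

**Lemma 4.3.** *For $j\le J/2$ and random $r$, the expected number of $x$ for which $(r,x)$ is $j$-bad is at least $\eta B^{j-1}$.*

*Proof.* For $0\le t<B^{j-1}$, let $x_0=(Bt+17)u_j$ and $x_1=x_0+u_j$. In coordinate $j$, prover $x_0$ receives only $C_j$ and prover $x_1$ receives only $y_j$. Once the other coordinates of $r$ are fixed, these two provers form a strategy for the clause–variable game. They therefore disagree on $y_j$ with probability at least $\eta$.

Suppose that they disagree. Prover $x_2=x_0+\lfloor u_j/2\rfloor$ receives both $C_j$ and $y_j$, and its answer is admissible. Hence $a_j$ changes somewhere between $x_0$ and $x_2$, or $b_j$ changes somewhere between $x_2$ and $x_1$. We have $h_j\ge u_j/3$ on the first interval and $g_j\ge u_j/3$ on the second. So some $x\in[x_0,x_1)$ gives a $j$-bad edge. These intervals are disjoint for different $t$. □

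**Lemma 4.4.** *For $j\le J/2$, a $j$-bad edge has length at least $\kappa u_j/12$.*

*Proof.* Suppose that $a_j\ne a_j'$ and $h_j(x)\ge u_j/3$; the other case is the same. Note that $u_j\ge35^{J/2}\ge84J$. In $L_\infty$, the coordinate $a_jh_j$ changes by at least $h_j(x)-7\ge u_j/12$.

In $L_3$, consider the sum $\sum_i(a_i-a_i')h_i(x)$, and let $i_0\le j$ index its first nonzero term. By Proposition 4.1, the later terms have total absolute value at most $\frac7{15}h_{i_0}(x)$. The sum therefore has absolute value at least $h_{i_0}(x)/2\ge u_j/6$. Replacing $h_i(x)$ by $h_i(x+1)$ in the terms $a_i'h_i$ changes it by at most $7J$. So the second coordinates of the two labels differ by at least $\kappa(u_j/6-7J)\ge\kappa u_j/12$. □

The numbers $u_j$ decrease geometrically. By Lemma 4.4, the length of an edge is therefore at least $\kappa/24$ times the sum of $u_j$ over those $j\le J/2$ for which it is $j$-bad. By Lemma 4.3, the cost of the labeling is at least

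$$\frac1{B^J}\cdot\frac\kappa{24}\sum_{j\le J/2}\eta B^{j-1}u_j=\frac{\eta\kappa}{24B}\Big\lfloor\frac J2\Big\rfloor .$$

#### 4.3.3. The Hardness Factor

Put $\beta=1$ for $L_\infty$ and $\beta=2$ for $L_3$. We have obtained a gap of $c_0J^{1/\beta}$ with $2^{O(J)}$ labels. The size of the instance and the time to construct it are at most $M^{AJ}$. Here $c_0$ and $A$ are positive absolute constants.

The next theorem is stated for deterministic algorithms, including those that only estimate the optimum. It holds for randomized algorithms under the randomized versions of its assumptions.

**Theorem 4.5.** *Consider restricted metric labeling, either on metrics whose doubling constant is at most a sufficiently large absolute constant ($\beta=1$), or on subsets of Euclidean $\mathbb R^3$ ($\beta=2$). Let $0<\gamma<1/\beta$ be a constant.*

*(a) For every sufficiently large fixed $k$, it is NP-hard to approximate instances with at most $k$ labels within $\Omega((\log k)^{1/\beta})$.*

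*(b) No polynomial time algorithm has ratio $(\log N)^\gamma$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{poly}(\log n)})$.*

*(c) If NP ⊄ SUBEXP, there is $c>0$ such that no constant ratio $\alpha\geq1$ is achievable in time $2^{O(N^{c/\alpha^\beta})}$. There is also $c'=c'(\gamma)>0$ such that ratio $(\log N)^\gamma$ is not achievable in time $\exp\exp(c'(\log N)^{1-\beta\gamma})$.*

*Proof.* For (a), take $J=\Theta(\log k)$.

For ratio $(\log N)^\gamma$, take the least $J\ge4$ with $c_0J^{1/\beta}>(AJ\log M)^\gamma$. Then $J=O((\log M)^{\beta\gamma/(1-\beta\gamma)})$, so the reduction runs in quasi-polynomial time. This proves (b). For this choice of $J$ we also have $(\log N)^{1-\beta\gamma}=O(\log M)$.

If NP ⊄ SUBEXP, there is $\delta_0>0$ such that the problem of Theorem 2.5 cannot be decided in time $2^{O(M^{\delta_0})}$. An algorithm as in the second assertion of (c) would decide it in time $2^{M^{O(c')}}$, a contradiction for small $c'$. For the first assertion, take $J=O(\alpha^\beta)$ with $c_0J^{1/\beta}>\alpha$. Then $N^{c/\alpha^\beta}=M^{O(c)}$, which gives a contradiction for small $c$. □

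**Corollary 4.6.** *Assume NP ⊄ SUBEXP.*

*(a) Fix $0<\gamma<1$ and a sufficiently large bound on the doubling constant of the labels. The optimum can be estimated within $(\log N)^\gamma$ in time $\exp\exp(O((\log N)^{1-\gamma}\log\log N))$, but not in time $\exp\exp(c'(\log N)^{1-\gamma})$ for some $c'>0$.*

*(b) On $O(1)$-decomposable label metrics, no gap $\omega(\log\log N)$ is NP-hard under polynomial time many-one reductions.*

*(c) The gap problem with ratio $(\log N)^\gamma$ is neither in P nor NP-hard, both for the metrics in (a) and, when $\gamma<1/2$, for labels in $\mathbb R^3$.*

*Proof.* For (a), use Theorem 4.5(c), and Theorem 3.5 with $\log m=\Theta((\log N)^{1-\gamma}\log\log N)$ and a large enough implied constant. For (b), Theorem 3.5 decides the gap problem in time $2^{O(N^\delta)}$ for every $\delta>0$. A polynomial time reduction would thus place NP in SUBEXP. Part (c) follows from (b) and Theorem 4.5(b). □

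## 5. The Dependence on the Decomposability

We finally show that the factor $\sigma$ in Theorem 3.5 cannot be removed by rounding the same relaxation more carefully. The construction of the fractional solution follows the method of Grigoriev [15] and Schoenebeck [28].

We need a standard fact about random regular graphs from which short cycles have been removed [3, 8]. For all large $n$, there is an $n$-vertex graph $G=(V,E)$ with $8n\le|E|=O(n)$ and girth $\Omega(\log n)$, in which every set of $s\le\sqrt n$ vertices spans at most $(1+\nu)s$ edges, where $\nu=O(1/\log n)$.

**Theorem 5.1.** *There is $c>0$ such that, for all large $n$ and all integers $8\le t\le c\log n$, some instance with $n$ vertices and a $t$-decomposable metric on $n^{O(t)}$ labels has integrality gap at least $t/8$ for the relaxation with $\lfloor n^{1/3}\rfloor$ rounds.*

*Proof.* Take the graph above with unit weights, and orient its edges. Choose $c$ so that the girth exceeds $t$ and $12\nu t\le1$. Let $q$ be a prime with $|E|\le q\le2|E|$. Choose Vandermonde vectors $\omega_e\in\mathbb F_q^t$ for $e\in E$, so that any $t$ of them are independent. Choose independent uniform offsets $o_e\in\mathbb F_q^t$.

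The labels are $V\times\mathbb F_q^t$, and the list of $v$ is $\{v\}\times\mathbb F_q^t$. For each edge $e=(u,v)$, join the labels $(u,x_u)$ and $(v,x_v)$ whenever

$$x_u-x_v-o_e\in\mathbb F_q\,\omega_e . \tag{5.1}$$

The metric is the shortest path distance in this label graph, truncated at $t$. It is $t$-decomposable: use a single part if $\Delta\ge t$, and singletons otherwise.

*Integral solutions.* Let $s=\lfloor t/4\rfloor$, and suppose that the labels at the ends of $e=(u,v)$ are within distance $s$. A shortest path between them projects to a walk in $G$. Together with $e$, it forms a closed walk shorter than the girth, so all offsets cancel. Hence $x_u-x_v-o_e$ lies in the span of some $s$ of the vectors $\omega_{e'}$. The union of these spans has at most $|E|^sq^s\le q^{t/2}$ elements.

For a fixed labeling, the probability that this happens on at least half of the edges is at most $2^{|E|}q^{-t|E|/4}$. There are $q^{tn}\le q^{t|E|/8}$ labelings. So for some choice of offsets, every labeling costs at least $t|E|/8$.

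*A fractional solution.* A *combination* is a family of vectors $\xi_e\in\omega_e^\perp$, $e\in E$. It defines the equation

$$\sum_{e=(u,v)}\langle\xi_e,\;x_u-x_v-o_e\rangle=0 .$$

Its *size* is the number of edges with $\xi_e\ne0$. Its *boundary* $Z$ is the set of vertices $v$ for which $x_v$ has a nonzero coefficient. We claim that a combination of size at most $\sqrt n/2$ has size at most $4t|Z|$.

Let $(V',E')$ be the graph formed by the edges with $\xi_e\neq0$. Its vertices of degree one lie in $Z$. Call a vertex *special* if it lies in $Z$ or has degree at least three. Along a path or cycle with no special interior vertex, $\xi_e$ is constant up to sign. A nonzero vector is orthogonal to fewer than $t$ of the $\omega_e$, so such a path or cycle has fewer than $t$ edges. Since the girth exceeds $t$, the set $E'$ splits into paths of fewer than $t$ edges that join special vertices.

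Put $X=|E'|-|V'|$. At most $2X+|Z|$ vertices have degree at least three. The number of paths equals $X$ plus the number of special vertices, so it is at most $3X+2|Z|$. Since $X\le\nu|V'|\le2\nu|E'|$, we get $|E'|\le t(6\nu|E'|+2|Z|)$. The claim follows from $12\nu t\le1$.

Let $D=\lfloor n^{1/3}\rfloor$. For $|S|\le D$, let $\Xi_S$ be the set of combinations of size at most $4tD$ whose boundary lies in $S$. As $8tD\le\sqrt n/2$ for large $n$, the claim shows that $\Xi_S$ is a linear space. It also shows that only the zero element of $\Xi_S$ has empty boundary. The equations of $\Xi_S$ therefore define a nonempty affine space of labelings of $S$. Let $\mu_S$ be uniform on this space.

For $S'\subseteq S$, the equations of $\Xi_S$ that involve only $S'$ are exactly those of $\Xi_{S'}$. So the distributions are consistent. When $S$ is an edge, the equations imply (5.1). The fractional cost is thus $|E|$. □
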